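# Gradient EM Has the Optimal Initialization Radius for General Agnostic Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an agnostic mixture problem, one fits $k$ parameters to data by minimizing a soft-min of $k$ losses, with no generative model. Ghosh recently showed that gradient EM, started close enough to the population minimizer, converges to a neighborhood of it. His base loss is $M$-smooth and $m$-strongly convex. Each sample has loss at most $\epsilon$ at its own optimal parameter and more than $\Delta$ at the others.

We determine how far the initialization can be relaxed. Gradient EM converges from every radius below $r_*=(\sqrt\Delta-\sqrt\epsilon)/\sqrt{2M}$. Our main result is a matching lower bound for all polynomial-time algorithms. Fix $\delta>0$ and let $\kappa=M/m$ be large. If $1+\delta\le\Delta/\epsilon\le(3-\delta)\kappa$, then reaching a small constant excess loss is NP-hard, even from radius $(1+\delta)r_*$. The constant $3$ is sharp: if $\Delta/\epsilon\ge(3+\delta)\kappa$, a polynomial-time algorithm needs no initialization at all.

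## I. Introduction

Let $z=(x,y)$ be drawn from an unknown distribution $\mathcal D$, and let $F_z(\theta)$ be the base loss of a parameter $\theta\in\mathbb R^d$ on $z$. A list $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ is scored by the soft-min loss

$$\ell_\beta(\boldsymbol\theta;z)=\sum_{j=1}^k p_j(\boldsymbol\theta;z)F_z(\theta_j),\qquad p_j(\boldsymbol\theta;z)=\frac{e^{-\beta F_z(\theta_j)}}{\sum_l e^{-\beta F_z(\theta_l)}}.$$

At $\beta=\infty$ this is $\min_jF_z(\theta_j)$, and $\ell_\beta\ge\ell_\infty$ always. The target is a minimizer $\boldsymbol\theta^*$ of the population loss $\mathcal L_\beta=\mathbb E\,\ell_\beta$.

This problem was studied for linear regression in [2], [3]. Ghosh [1] extended the analysis of gradient EM to all smooth and strongly convex base losses. These convergence theorems take a good initialization as given. We ask how poor an initialization can be tolerated, by gradient EM or by any other efficient algorithm.

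### A. Setup

We use the assumptions of [1]. Two conditions that its proofs use are made explicit: the losses are nonnegative, and the clusters cover almost every sample.

**Assumption 1 (Base loss).** Almost surely, $F_z$ is nonnegative, $M$-smooth and $m$-strongly convex on $\mathbb R^d$.

**Assumption 2 (Misspecification and separation).** We have $k\ge2$, $0<\epsilon<\Delta$ and $\max_j\|\theta_j^*\|\le B$. Almost every $z$ lies in one of the sets

$$S_j^*=\{z:\ F_z(\theta_j^*)\le\epsilon,\ \ F_z(\theta_l^*)>\Delta\text{ for all }l\ne j\},$$

and each set has probability at least $\pi_{\min}$.

Let $\epsilon_1$ bound $\|\nabla F_z(\theta_j^*)\|$ for $z\in S_j^*$. By Lemma 1, $\epsilon_1=\sqrt{2M\epsilon}$ is always valid. Put

$$\kappa=\frac Mm,\qquad\sigma=\frac\Delta\epsilon,\qquad\Gamma=\Delta-\epsilon,\qquad r_*=\frac{\sqrt\Delta-\sqrt\epsilon}{\sqrt{2M}}.$$

An *$r$-start* is a list $\boldsymbol\theta^{(0)}$ with $\|\theta_j^{(0)}-\theta_j^*\|\le r$ for all $j$. In [1], $B=1$ and the initialization is a $c_{\rm ini}$-start. The value of $B$ is a choice of units, since rescaling $\theta$ preserves $\kappa$, $\sigma$ and $r/r_*$.

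We treat $m,M,\epsilon,\Delta$ as fixed rational constants, while $k$ and $d$ are part of the input.

**Definition 1.** A radius $r$ is *tractable* if, for every $B$, there are a constant $C_0$ and a randomized algorithm with the following guarantee. Suppose Assumptions 1 and 2 hold, $\alpha\in(0,1)$, and $\beta\ge C_0\log(k/(\alpha\pi_{\min}))$. Given samples and an $r$-start, the algorithm runs in time $\mathrm{poly}(k,d,1/\pi_{\min},1/\alpha)$. With probability at least $2/3$ its output satisfies $\mathcal L_\beta(\hat{\boldsymbol\theta})\le\mathcal L_\beta(\boldsymbol\theta^*)+\alpha$.

The *critical radius* $r_c$ is the supremum of the tractable radii.

### B. Summary of Contributions

Assume $\mathrm{NP}\ne\mathrm{RP}$. For every $\delta\in(0,1)$ and all sufficiently large $\kappa$, we prove

$$\begin{aligned}r_*\le r_c\le(1+\delta)r_*&\qquad\text{if }\ 1+\delta\le\sigma\le(3-\delta)\kappa,\\ r_c=\infty&\qquad\text{if }\ \sigma\ge(3+\delta)\kappa.\end{aligned}\tag{1}$$

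So the critical radius stays at the radius of gradient EM until $\sigma$ is about $3\kappa$, and then it becomes infinite. Three theorems give (1).

1. Gradient EM converges from every radius below $r_*$, and its error floor vanishes as $\beta$ and the sample size grow. This part is elementary.
2. From radius $(1+\delta)r_*$, every polynomial-time algorithm has a constant error floor. This is the main result.
3. If $\sigma>(1+\sqrt{3\kappa})^2$, no initialization is needed. This holds for every $\kappa$.

### C. Other Related Works

The local analysis of gradient EM goes back to Balakrishnan, Wainwright and Yu [4]. For separated Gaussian mixtures, Segol and Nadler [5] prove convergence from almost half the distance to the nearest other mean. That is essentially the largest possible contraction region for EM, but it does not limit other algorithms.

Ding, Chen, Wang and Yin [6] study the min-loss with smooth and strongly convex base losses. They give an $O(\kappa^2\log k)$-approximate seeding rule and show that their analysis of it is tight.

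Mixed linear regression is NP-hard without separation [7]. Several clustering problems remain hard under separation. These include metric $k$-median with center proximity below $3$ [8], and Euclidean $k$-means with margin $\sqrt{3.4}$ [9] or with some center proximity above $1$ [10]. Those results do not supply the algorithm with a warm start. We know of no earlier computational lower bound that matches the initialization radius of an EM method.

Two ingredients of our reductions are classical. Even cycles with two alternating covers appear in hardness proofs for geometric covering [11], [12]. Certifying a clustering by prices on points and centers is the duality used in facility location [13].

### D. Notation

Norms are Euclidean and $[k]=\{1,\dots,k\}$. Constants $c,C$ may change from line to line. They may depend on $m,M,\epsilon,\epsilon_1,\Delta,B,\delta$, but not on $k,d,\beta,\pi_{\min}$ or the sample size. We measure losses as lengths:

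$$\varphi_z=\sqrt{2F_z/M},\qquad a=\sqrt{2\epsilon/M},\qquad b=\sqrt{2\Delta/M}.$$

Thus $r_*=(b-a)/2$. Let $o_z$ be the minimizer of $F_z$, and define

$$G=M(b+2B),\qquad R=\min\{\sqrt{2\epsilon/m},\ \epsilon_1/m\},$$

$$A_z=\{\theta:\ F_z(\theta)\le\epsilon,\ \|\theta-o_z\|\le R\}.$$

## II. Main Results: Algorithms and Theoretical Guarantees

### A. Algorithms

Gradient EM, as in [1], draws a fresh batch $I_t$ of $n'$ samples in each of $T$ rounds and sets

$$\theta_j^{(t+1)}=\theta_j^{(t)}-\frac\gamma{n'}\sum_{z\in I_t}p_j(\boldsymbol\theta^{(t)};z)\,\nabla F_z(\theta_j^{(t)}).$$

The following algorithm uses no initialization. It applies when $\sqrt3R<2r_*$.

**Algorithm 1 (List and Cover).** The input is $k$ and two independent samples $I,I'$ of size $n$. Set $h=(2r_*-\sqrt3R)/4$.

1. *List.* For each pair $z,z'\in I$, possibly equal, project $o_z$ onto $A_{z'}$ to get a point $v$. Let $J(v)=\{z''\in I:\mathrm{dist}(v,A_{z''})\le0.72R\}$. Record the minimizer of $\sum_{z''\in J(v)}F_{z''}$ as a candidate.
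2. *Filter.* For a candidate $\theta$, let $N(\theta)=\{z\in I':\mathrm{dist}(\theta,A_z)\le h\}$. Keep $\theta$ if $N(\theta)\neq\emptyset$ and $\varphi_z(\theta)>b-h$ for all other $z\in I'$. Its cost is $\sum_{z\in N(\theta)}F_z(\theta)$. Among kept candidates with the same set, retain a cheapest one.
3. *Cover.* Output $k$ retained candidates of least total cost whose sets partition $I'$.

### B. Theoretical Guarantees

**Theorem 1 (Gradient EM).** Suppose Assumptions 1 and 2 hold. Let $r<r_*$, $0<\gamma\le1/M$ and $\nu\in(0,1)$. Put $\omega=\min\{\frac12,1-r/r_*\}$ and

$$\zeta=\frac{3Gk^2}{m\pi_{\min}}e^{-\omega\beta\Gamma}+\frac{4\epsilon_1}m\sqrt{\frac{\log(2kT/\nu)}{n'\pi_{\min}}}.$$

Suppose $n'\pi_{\min}\ge8\log(2kT/\nu)$ and $\zeta\le r$. From any $r$-start, with probability at least $1-\nu$, all iterates stay within $r$ of their targets and

$$\max_j\|\theta_j^{(T)}-\theta_j^*\|\le(1-\gamma m\pi_{\min}/2)^T\,r+\zeta.$$

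**Theorem 2 (Lower bound).** For every $\delta\in(0,1)$ there is a $\kappa_0$ with the following property. Fix $m,M,\epsilon,\Delta$ such that

$$\kappa\ge\kappa_0,\qquad 1+\delta\le\sigma\le(3-\delta)\kappa.$$

Then there are constants $\alpha_0,c,B>0$ for which the next problem is NP-hard. The input is $k$, an explicit finitely supported $\mathcal D$ satisfying Assumption 1, a list $\boldsymbol\theta^{(0)}$ and a number $V$. The task is to distinguish two cases.

- *Yes.* For every $\beta\in[3\log k/\Gamma,\infty]$, the loss $\mathcal L_\beta$ attains its minimum, which is at most $V+\alpha_0$. Every minimizer satisfies Assumption 2 with $\pi_{\min}=c/k$. After relabeling, $\boldsymbol\theta^{(0)}$ is a $(1+\delta)r_*$-start for it. If $\sigma\ge(50/\delta)^2$, the gradient bound also holds with $\epsilon_1=6mr_*$.
- *No.* Every list has $\mathcal L_\infty(\boldsymbol\theta)\ge V+3\alpha_0$.

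Hence, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm reaches excess loss $\alpha_0$ from every $(1+\delta)r_*$-start.

**Theorem 3 (No initialization).** Suppose Assumptions 1 and 2 hold and $\sqrt3R<2r_*$. There are constants $c,C$ such that, if $\nu\in(0,1)$ and

$$\zeta'=\frac{k^2}{\pi_{\min}}e^{-\beta\Gamma/2}+\sqrt{\frac{\log(2nk/\nu)}{n\pi_{\min}}}\le c,$$

then with probability at least $1-\nu$ Algorithm 1 returns $\hat{\boldsymbol\theta}$ with

$$\mathcal L_\beta(\hat{\boldsymbol\theta})\le\mathcal L_\beta(\boldsymbol\theta^*)+C\zeta'.$$

It solves $O(n^3)$ convex programs and otherwise takes polynomial time.

**Corollary 1.** If $\mathrm{NP}\ne\mathrm{RP}$, then (1) holds for all $\kappa$ above a constant depending only on $\delta$.

The proofs are in Section III.

**Remark 1 (Radius).** The misassignment bound $\eta'$ of [1] is below one only if $c_{\rm ini}<\Gamma/(2M)$. For $\epsilon\ll\Delta$ this is about $r_*^2$, and $r_*<1$ when $B=1$. Theorem 1 replaces that radius by its square root. Theorem 2 shows that no further constant factor is available in general.

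**Remark 2 (Error floor).** The one-step error in [1] contains the term $\gamma\epsilon_1$. Over many iterations this gives a floor of order at least $\epsilon_1/(m\pi_{\min})$, however large $\beta$ and $n'$ are. No such floor is needed inside $r_*$. Just outside $r_*$, a constant floor holds for every efficient algorithm, even one that knows $\mathcal D$.

**Remark 3 (Role of $\epsilon_1$).** Theorem 3 applies whenever $\epsilon_1<(2/\sqrt3)\,mr_*$. So the gradient bound $6mr_*$ in Theorem 2 is optimal up to its constant.

### C. Proof Sketch

The function $\varphi_z$ is $1$-Lipschitz. At the optimum it is at most $a$ for the sample's own parameter and more than $b$ for the others. Inside radius $(b-a)/2$, every sample therefore prefers the correct parameter.

A slightly larger ball can hold two positions, one that serves a sample and one that is separated from it. Each parameter can then hide one bit, and we use these bits to encode a three-dimensional matching. The main work is to show that the encoded solutions are exactly the global minimizers of $\mathcal L_\infty$. This is needed because Assumption 2 concerns the true minimizer.

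The constant $3$ comes from the largest equilateral triangle in a ball of radius $R$, whose side is $\sqrt3R$. If $\sqrt3R<2r_*$, each sample has at most two possible clusters, and choosing among them is a two-coloring problem. Once the triangle fits, a sample can impose a one-in-three constraint.

### D. Conclusion and Open Problems

For large $\kappa$, outside the narrow ranges excluded in (1), either no initialization is needed or gradient EM has the best radius of any efficient algorithm, up to a factor $1+\delta$.

Our lower bound uses growing $k$ and $d$, large $\kappa$, and specially built piecewise quadratic losses. We do not determine $r_c$ at a fixed small $\kappa$, or its exact dependence on $\epsilon_1$. It is also open whether the regularized linear and logistic losses of [1] allow a larger radius.

## III. Proofs of the Theorems

Lemmas 1–3 are stated and proved in Section III-E.

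### A. Proof of Theorem 1

Apply Lemma 2 to each batch with failure probability $\nu/T$, and let $\xi$ be the resulting gradient bound. Suppose all iterates at time $t$ are within $r$ of their targets. Fix $j$ and write

$$D_t=\|\theta_j^{(t)}-\theta_j^*\|,\qquad H=\frac1{n'}\sum_{z\in I_t\cap S_j^*}F_z,\qquad\hat\pi=\frac{|I_t\cap S_j^*|}{n'}\ge\frac{\pi_{\min}}2.$$

By Lemma 1(a) and (c), the update differs from a gradient step on $H$ by at most $\gamma kGe^{-\omega\beta\Gamma}$.

The function $H$ is $\hat\pi m$-strongly convex and $M$-smooth, so the map $\theta\mapsto\theta-\gamma\nabla H(\theta)$ is $(1-\gamma m\hat\pi)$-Lipschitz. Also $\|\nabla H(\theta_j^*)\|\le\hat\pi\xi$. Hence

$$D_{t+1}\le(1-\gamma m\hat\pi)D_t+\gamma\hat\pi\xi+\gamma kGe^{-\omega\beta\Gamma}\le(1-\gamma m\hat\pi)D_t+\gamma m\hat\pi\,\zeta.$$

Since $\zeta\le r$, we get $D_{t+1}\le r$, which continues the induction. We also get $(D_{t+1}-\zeta)_+\le(1-\gamma m\pi_{\min}/2)(D_t-\zeta)_+$. Iterating proves the theorem. ∎

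### B. Proof of Theorem 2

We reduce from the following problem.

**Fact (Petrank [14]).** There is an $\eta_0>0$ for which the following is NP-hard. We are given three disjoint sets of $q$ elements and a family $\mathcal T$ of triples, each with one element from each set. Every element lies in at most three triples. We must distinguish the case that $\mathcal T$ has $q$ disjoint triples (a perfect matching) from the case that every matching has size at most $(1-\eta_0)q$.

We may assume that $q$ is large and that each element lies in some triple. Then $q\le|\mathcal T|\le3q$.

Rescale the losses and $\beta$ so that $M=2$. Then $\varphi_z=\sqrt{F_z}$ and $m=2/\kappa$. Replacing $F_z(\theta)$ by $\Lambda^2F_z(\theta/\Lambda)$ multiplies all lengths by $\Lambda$ and preserves $m$ and $M$. So we may also choose any rational unit of length.

#### 1) What a construction must provide

An *encoding* is a polynomial-time construction of a finite set $Z$ of losses satisfying Assumption 1, integer weights $w_z\ge1$, an integer $k$ and a list $\boldsymbol\theta^{(0)}$. It comes with rational prices $\rho_z$ and $\lambda$, and with finitely many *sites* $s\in\mathbb R^d$. The sites have distinct nonempty sets $N(s)\subseteq Z$.

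We require $\sum_zw_z\le Cq$, $q\le k\le Cq$ and $\|s\|\le C$. For $S\subseteq Z$ put

$$\Phi(S,\theta)=\lambda+\sum_{z\in S}\bigl(w_zF_z(\theta)-\rho_z\bigr).$$

The following must hold with constants independent of the matching instance.

- **(P1)** $\varphi_z(s)\le a-c$ for $z\in N(s)$, and $\varphi_z(s)\ge b+c$ for $z\notin N(s)$.
- **(P2)** $\Phi(N(s),\cdot)$ has minimum value $0$, attained at $s$.
- **(P3)** Call $z$ *cheap at $\theta$* if $w_zF_z(\theta)<\rho_z+c$. Every set $S$ of losses that are cheap at $\theta$ has at most $7$ members. Either $S$ is some $N(s)$, or $\Phi(S,\theta)\ge c$.
- **(P4)** A perfect matching gives $k$ sites whose sets partition $Z$. Conversely, if some disjoint sets $N(s)$ cover all but $U$ losses, there is a matching of size at least $q-U$.
- **(P5)** Any $k$ sites whose sets partition $Z$ can be ordered so that $\|s_j-\theta_j^{(0)}\|\le(1+\delta)r_*-c$.

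Lemma 3 turns an encoding into the required reduction. We give one encoding for $\sigma\ge\sigma_0=(50/\delta)^2$ and another for $\sigma\le\sigma_0$.

#### 2) The range $\sigma_0\le\sigma\le(3-\delta)\kappa$

Let $\mu=1/\kappa$. By the choice of $\kappa_0$, we may take $\mu\le10^{-4}$ and as small as needed in terms of $\delta$. Choose units with $1-\delta/50\le b\le1-\delta/100$. Then

$$a^2=\frac{b^2}\sigma\ge\Bigl(1+\frac\delta4\Bigr)\frac\mu3,\qquad r_*=\frac b2\bigl(1-\sigma^{-1/2}\bigr)\ge\frac12\Bigl(1-\frac\delta{25}\Bigr).\tag{2}$$

*Geometry.* Let $u_0,\dots,u_3\in\mathbb R^8$ have disjoint supports, each with two entries equal to $1/2$. They form a regular tetrahedron of side $1$. Take its product with a unit cube that has one basis vector $\mathbf 1_\tau$ for each triple and one basis vector $\mathbf 1_e$ for each element.

For each element $e$, give the triples containing it distinct numbers $i(\tau,e)\in\{1,2,3\}$. Order each triple cyclically, and let $e'$ follow $e$ in $\tau$. For each $\tau$ and $e\in\tau$, with $i=i(\tau,e)$, define four *nodes*, of types 1 to 4:

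$$\begin{aligned}v_1^{\tau e}&=(u_0,\ \mathbf 1_\tau+\mathbf 1_e+\mathbf 1_{e'}),&\qquad v_2^{\tau e}&=(u_0,\ \mathbf 1_\tau+\mathbf 1_e),\\ v_3^{\tau e}&=(u_i,\ \mathbf 1_\tau+\mathbf 1_e),& v_4^{\tau e}&=(u_i,\ \mathbf 1_e).\end{aligned}$$

There is one loss of weight $1$ for each *piece* $K_z$ in the table.

| Kind | Piece $K_z$ | Point $o_z\in K_z$ |
|---|---|---|
| ring edge | $[v_1^{\tau e},v_2^{\tau e}]$ and $[v_1^{\tau e},v_2^{\tau e'}]$ | at distance $3/7$ from the type 1 end |
| link | $[v_2^{\tau e},v_3^{\tau e}]$ | midpoint |
| stem | $[v_3^{\tau e},v_4^{\tau e}]$ | midpoint |
| triangle | $\mathrm{conv}\{u_1,u_2,u_3\}\times\{\mathbf 1_e\}$ | centroid |

Thus each triple is a hexagon with three paths of length two attached. The paths end at the triangles of its elements. Define

$$F_z(\theta)=\mu\|\theta-o_z\|^2+(1-\mu)\,\mathrm{dist}(\theta,K_z)^2.$$

The squared distance to a convex set is convex and $2$-smooth, so Assumption 1 holds. Since $o_z\in K_z$, we also have $F_z\ge\mathrm{dist}(\cdot,K_z)^2$.

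Let $N(v)$ be the set of pieces containing the node $v$. For types 1 to 4 these are, respectively:

- two ring edges;
- two ring edges and a link;
- a link and a stem;
- a stem and a triangle.

We need three geometric facts.

**(G1)** The pieces in $N(v)$ lie in mutually orthogonal affine subspaces through $v$. This is immediate from the coordinates.

**(G2)** A node is at distance at least $1$ from every piece that does not contain it. Indeed, write the piece as $P\times Q$, with $P$ a face of the tetrahedron and $Q$ a face of the cube. If the node's cube coordinate is outside $Q$, the claim is clear. Otherwise there are two cases. For a ring edge or stem, $P$ is one vertex, and the other vertices are at distance $1$ from it. A link or triangle contains every node whose cube coordinate is in $Q$.

**(G3)** Two pieces with no common node are at distance at least $1/\sqrt2$. Indeed, the pieces are faces of the product, so two that intersect share a vertex. Triangles are pairwise disjoint, so this vertex is the end of a segment and hence a node. Disjoint pieces are disjoint in one factor. Disjoint faces of the tetrahedron or of the cube are at least $1/\sqrt2$ apart.

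*Sites.* For nodes of types 1 to 4, the sum $\sum_{z\in N(v)}\|v-o_z\|^2$ equals

$$\bar c_1=\tfrac{18}{49},\qquad\bar c_2=\tfrac{32}{49}+\tfrac14,\qquad\bar c_3=\tfrac12,\qquad\bar c_4=\tfrac7{12}.$$

All four are below $1$. Take $S\subseteq N(v)$ with $|S|\ge2$. By (G1),

$$\Bigl\|\sum_{z\in S}(v-o_z)\Bigr\|\le1,\qquad\sum_{z\in S}\mathrm{dist}(\theta,K_z)^2\ge\|\theta-v\|^2.\tag{3}$$

Expanding the quadratic terms around $v$ therefore gives

$$\sum_{z\in S}F_z(\theta)\ge\sum_{z\in S}F_z(v)-2\mu\|\theta-v\|+\|\theta-v\|^2.\tag{4}$$

Define the site $\hat v$ as the minimizer of $\sum_{z\in N(v)}F_z$, and set $N(\hat v)=N(v)$. Nodes of the same type have congruent configurations of pieces and points $o_z$. So the minimum value is a number $\mu c_i$ depending only on the type $i$. It is rational, being the value of a rational convex quadratic program. By (4),

$$\|\hat v-v\|\le2\mu,\qquad\bar c_i-\mu\le c_i\le\bar c_i.$$

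*Proof of (P1).* For $z\in N(v)$ we have $\|v-o_z\|^2\le1/3$, because $(4/7)^2<1/3$. Lemma 1(a) and (2) give

$$\varphi_z(\hat v)\le\sqrt{\mu/3}+2\mu<a.$$

For $z\notin N(v)$, (G2) gives $\varphi_z(\hat v)\ge1-2\mu>b$. We also record that, for $z\in N(v)$,

$$\|\nabla F_z(\hat v)\|\le\frac{2\mu}{\sqrt3}+4\mu<2.6\,m<6mr_*.\tag{5}$$

*Proof of (P2).* Set $\lambda=2\mu$ and use these prices.

| Kind | $\rho_z/\mu$ | Value, to within $2\mu$ |
|---|---|---|
| ring edge | $1+c_1/2$ | $58/49$ |
| link | $c_2-c_1$ | $15/28$ |
| stem | $2+c_3-c_2+c_1$ | $55/28$ |
| triangle | $c_4-c_3+c_2-c_1$ | $13/21$ |

At a node of type $i$ the prices sum to exactly $\lambda+\mu c_i$. This is (P2).

*Proof of (P3).* Take $c\le\mu/30$, and let $S$ consist of losses cheap at $\theta$. Each has $F_z(\theta)<3\mu$, so its piece is within $\sqrt{3\mu}$ of $\theta$. If $|S|\le1$, then

$$\Phi(S,\theta)\ge\mu\bigl(2-\tfrac{55}{28}-2\mu\bigr)\ge c.$$

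Otherwise two pieces of $S$ share a node $v$, by (G3). Then $\|\theta-v\|<\sqrt{6\mu}$ by (3), and (G2) forces $S\subseteq N(v)$.

If $S\ne N(v)$, then $v$ has type 2 and $|S|=2$. A ring edge and a link have total price below $1.8\mu$, so in that case $\Phi\ge0.2\mu$. For two ring edges, (4) gives

$$\Phi(S,\theta)\ge\mu\bigl(2+\tfrac{32}{49}-\mu-2-c_1\bigr)\ge\mu\bigl(\tfrac27-\mu\bigr)\ge c.$$

The offset $3/7$ matters here. With midpoints, a stem would have price above $\lambda$, and selecting overlapping triples would lower the loss.

*Proof of (P4).* Let $k=6|\mathcal T|$. Given a perfect matching, choose the nodes of types 2 and 4 for its triples. For all other triples, choose the nodes of types 1 and 3. Every piece then contains exactly one chosen node.

Conversely, choose nodes whose sets are disjoint and miss $U$ pieces. Call a triple *intact* if all twelve of its segments are covered. These segments form a connected bipartite graph whose sides are the odd and the even types. In an intact triple each segment has exactly one chosen end, so the chosen nodes form exactly one side.

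The intact triples with the even side chosen form a matching $\mathcal M$, because each triangle is covered at most once. An element not covered by $\mathcal M$ has its triangle either missed or covered from a triple that is not intact. There are at most $3U$ such elements. Hence $|\mathcal M|\ge q-U$.

*Proof of (P5).* Let $\boldsymbol\theta^{(0)}$ list the midpoints of all segments $[v_1^{\tau e},v_2^{\tau e}]$ and $[v_3^{\tau e},v_4^{\tau e}]$. These $k$ pieces pair up the nodes, and a partition chooses exactly one end of each. The chosen site is within $\frac12+2\mu$ of the midpoint. By (2), this is less than $(1+\delta)r_*$.

#### 3) The range $1+\delta\le\sigma\le\sigma_0$

Here $a$ is not negligible compared with $b$, so we need a different encoding to reach the radius $(b-a)/2$.

Choose units with $b\in[\frac12,1]$. Pick rationals $0<a_0<a$ and $b_0>b$ such that $D=b_0-a_0<2(1+\delta)r_*$. Then choose, in this order:

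- $P=3a_0/D$, and a positive integer $W$ with $P/W\le\min\{1,a_0^2/D^2\}$;
- $\lambda=7(b_0^2+1)+1$, and a positive integer $H$ with $H^2\ge12(\lambda+1)$;
- a small rational $\mu\in(0,\frac12]$, and $H'=(1+3\mu/W)H$, with $\mu H'^2\le1$.

Write $\theta=(u,v)\in\mathbb R\times\mathbb R^{\mathcal T}$. Let $K_e=\mathrm{conv}\{H\mathbf 1_\tau:\tau\ni e\}$ and $K_\tau=\{H'\mathbf 1_\tau\}$. Each element has a loss of weight $1$, and each triple has a loss of weight $W$:

$$\begin{aligned}F_e(u,v)&=(b_0-u)^2+\mu\|v\|^2+(1-\mu)\,\mathrm{dist}(v,K_e)^2,\\ F_\tau(u,v)&=(P/W)\,u^2+\|v-H'\mathbf 1_\tau\|^2.\end{aligned}$$

These are nonnegative, $2$-smooth and $2\min\{\mu,P/W\}$-strongly convex. Each satisfies $F_z\ge\frac12\mathrm{dist}(v,K_z)^2$.

Each triple has two sites:

$$s_\tau^0=(0,H'\mathbf 1_\tau),\qquad s_\tau^1=(D,H\mathbf 1_\tau).$$

The set $N(s^0_\tau)$ contains only the loss of $\tau$. The set $N(s^1_\tau)$ contains it and the losses of the three elements of $\tau$. Let $k=|\mathcal T|$.

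*Proof of (P1).* We have $F_\tau(s_\tau^0)=0$ and $F_\tau(s_\tau^1)\le a_0^2+(H'-H)^2$. For $e\in\tau$ we have $F_e(s_\tau^1)=a_0^2+\mu H^2$. All these are below $a^2$ for small $\mu$.

For $e\in\tau$ we have $F_e(s_\tau^0)\ge b_0^2$. Every loss outside $N(s^1_\tau)$ is at least $H^2/2>b_0^2$ at both sites of $\tau$.

*Proof of (P2).* Take the loss of $\tau$ and the losses of $j$ of its elements. Drop the terms $\mathrm{dist}(v,K_e)^2$ and minimize the remaining quadratic. This bounds the weighted sum from below by

$$\psi(j)=b_0^2\,\frac{Pj}{P+j}+H'^2\,\frac{W\mu j}{W+\mu j}.$$

For $j=0$ the bound is attained at $s_\tau^0$. For $j=3$ the quadratic is minimized at $u=3b_0/(P+3)=D$ and $v=H\mathbf 1_\tau$. The dropped terms vanish there, so the bound is attained at $s^1_\tau$. Thus (P2) holds with

$$\rho_\tau=\lambda,\qquad\rho_e=\psi(3)/3\le b_0^2+1.$$

*Proof of (P3).* Take $c\le1$. A cheap loss has $F_z<\lambda+1\le H^2/12$, so $\mathrm{dist}(v,K_z)<H/\sqrt6$.

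Every point of $K_z$ has norm at least $H/\sqrt3$. Two sets $K_z$ supported on disjoint coordinates are therefore at least $2H/\sqrt6$ apart, and their losses cannot both be cheap. So a set $S$ of cheap losses has one of two forms.

- It consists of at most seven elements. Then $\Phi\ge\lambda-7(b_0^2+1)=1$.
- It consists of one triple and $j$ of its elements. For $j\in\{0,3\}$ it is the set of a site. For $j\in\{1,2\}$ we have $\Phi\ge\psi(j)-j\psi(3)/3>0$, since $\psi(j)/j$ is strictly decreasing.

*Proof of (P4) and (P5).* Given a perfect matching, choose $s_\tau^1$ for its triples and $s_\tau^0$ for the rest. Conversely, if the chosen sets are disjoint and miss $U$ losses, the triples with $s^1_\tau$ chosen form a matching that covers at least $3q-U$ elements.

A partition uses exactly one site of each triple. Let $\boldsymbol\theta^{(0)}$ list the midpoints of the pairs $s_\tau^0,s_\tau^1$. Each midpoint is at distance $\frac12\sqrt{D^2+(H'-H)^2}$ from both sites. This is below $(1+\delta)r_*$ for small $\mu$.

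*Uniformity of $\kappa_0$.* Once the construction is fixed, $a$ and $b$ enter only through the strict inequalities behind (P1) and (P5). So it also works for all nearby pairs $(a,b)$. The set of pairs with $b\in[\frac12,1]$ and $1+\delta\le\sigma\le\sigma_0$ is compact, so finitely many constructions cover it. Take $\kappa_0$ to be at least the largest of their condition numbers.

#### 4) Completing the proof

Lemma 3 gives the Yes and No cases. It also places every minimizer within $O(q^{-1/2})$ of the sites. Together with (5) and smoothness, this gives $\epsilon_1=6mr_*$ when $\sigma\ge\sigma_0$.

Finally, suppose a polynomial-time algorithm reaches excess loss $\alpha_0$ with probability $2/3$. Run it for its allotted time on samples from $\mathcal D$, and compute $\mathcal L_\infty$ at its output. Accept if the value is at most $V+2\alpha_0$. A Yes instance is accepted with probability at least $2/3$, and a No instance never is. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

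### C. Proof of Theorem 3

Apply Lemma 2 to each of $I$ and $I'$ with failure probability $\nu/3$. Its hypothesis holds when $c$ is small.

*The list contains every true cluster.* Fix $j$ and let $S=I\cap S_j^*$. If $\|v-\theta_j^*\|\le R$ and $z\in I\setminus S$, Lemma 1(b) gives

$$\mathrm{dist}(v,A_z)>2r_*-R>(\sqrt3-1)R\ge0.73R.$$

So $J(v)\subseteq S$ for every such $v$.

Take $z\in S$. Then $\|o_z-\theta_j^*\|\le R$, and the pair $(z,z)$ produces $v=o_z$. If $J(o_z)\ne S$, pick $z'\in S\setminus J(o_z)$ and let $v$ be the projection of $o_z$ onto $A_{z'}$. This set is convex and contains $\theta_j^*$, so

$$\|v-\theta_j^*\|^2\le R^2-(0.72R)^2\le(0.7R)^2.$$

Hence $J(v)=S$. In either case, the minimizer $\tilde\theta_j$ of $\sum_{z\in S}F_z$ is a candidate.

Strong convexity and Lemma 2 give $\|\tilde\theta_j-\theta_j^*\|\le C\zeta'\le h/2$. So $\tilde\theta_j$ passes the filter, with $N(\tilde\theta_j)=I'\cap S_j^*$. In particular, step 3 is feasible.

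*Each sample lies in at most two retained sets.* Let $\theta,\theta'$ be distinct retained candidates. Some sample has $\varphi_z\le a+h$ at one of them and $\varphi_z>b-h$ at the other. Therefore

$$\|\theta-\theta'\|>2r_*-2h=\sqrt3R+2h>\sqrt3(R+h).$$

All candidates whose sets contain a given $z$ lie within $R+h$ of $o_z$. For three points in such a ball, the squared pairwise distances sum to at most $9(R+h)^2$. So there are at most two such candidates.

*Step 3 takes polynomial time.* Form a graph on the retained sets, joining two sets when they share a sample. A partition chooses exactly one end of every edge. It also chooses every set that is the only one containing some sample.

Each connected component therefore has at most two feasible selections, found by fixing one vertex and propagating. Dynamic programming over the components, indexed by the number of sets chosen, finds the cheapest partition into $k$ sets.

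*Excess loss.* Let $L_\beta$ be the empirical loss on $I'$. Optimality in step 3 gives $L_\infty(\hat{\boldsymbol\theta})\le L_\infty(\tilde{\boldsymbol\theta})$. Since $h\le r_*/2$, Lemma 1(c) with $g=\Gamma/2$ gives $L_\beta(\hat{\boldsymbol\theta})\le L_\infty(\hat{\boldsymbol\theta})+C\zeta'$.

Every kept candidate has norm at most $B+2R+h$. On this ball, the losses and their gradients are bounded by a constant. Given $I$, there are at most $n^{2k}$ lists of candidates in the ball.

Apply Hoeffding's inequality and a union bound over these lists, using $k\le1/\pi_{\min}$. With probability at least $1-\nu/3$, both $|L_\beta-\mathcal L_\beta|$ and $|L_\infty-\mathcal L_\infty|$ are at most $C\zeta'$ on all of them. Thus

$$\mathcal L_\beta(\hat{\boldsymbol\theta})\le\mathcal L_\infty(\tilde{\boldsymbol\theta})+C\zeta'\le\mathcal L_\infty(\boldsymbol\theta^*)+C\zeta'\le\mathcal L_\beta(\boldsymbol\theta^*)+C\zeta'.\qquad∎$$

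### D. Proof of Corollary 1

Let $r<r_*$. On the event of Theorem 1, and for $\omega\beta\Gamma\ge1$, Lemma 1 bounds the excess loss by

$$G\max_j\|\theta_j^{(T)}-\theta_j^*\|+k\Gamma e^{-\omega\beta\Gamma}.$$

This is at most $\alpha$ for $\gamma=1/M$, polynomial $T$ and $n'$, and a large enough $C_0$. So $r_c\ge r_*$. Theorem 2 gives the upper bound in the first line of (1).

For large $\kappa$, the inequality $\sigma\ge(3+\delta)\kappa$ implies $\sqrt\sigma>1+\sqrt{3\kappa}$. Hence $2r_*>\sqrt{3\kappa}\,a\ge\sqrt3R$, and Theorem 3 applies.

Its convex programs need only be solved approximately. Increasing $\epsilon$ and $\epsilon_1$ slightly preserves $\sqrt3R<2r_*$ and makes each $A_z$ contain a ball of constant radius about $o_z$. Every distance comparison in the proof has constant slack. So inverse-polynomial accuracy suffices, and the ellipsoid method provides it in polynomial time. Thus $r_c=\infty$. ∎

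### E. Auxiliary Lemmas

**Lemma 1.** Under Assumption 1, $\|\nabla F_z\|\le M\varphi_z$, and the following hold.

(a) The function $\varphi_z$ is $1$-Lipschitz. Under Assumption 2, almost surely $\|\nabla F_z(\theta)\|\le G$ whenever $\theta$ is within $r_*$ of some $\theta_j^*$.

(b) If $z\in S_j^*$, then $\theta_j^*\in A_z$, and $\mathrm{dist}(\theta_l^*,A_z)>2r_*$ for $l\ne j$.

(c) Let $0\le h<r_*$ and $0<g\le(1-h/r_*)\Gamma$. Suppose $\varphi_z(\theta_j)\le a+h$ and $\varphi_z(\theta_l)\ge b-h$ for all $l\ne j$. Then $|p_l-\mathbf 1\{l=j\}|\le ke^{-\beta g}$ for all $l$. If $\beta g\ge1$, then also $\ell_\beta\le\ell_\infty+kge^{-\beta g}$.

*Proof.* A gradient step of size $1/M$ lowers $F_z$ by at least $\|\nabla F_z\|^2/(2M)$. Since $F_z\ge0$, this gives $\|\nabla F_z\|\le M\varphi_z$.

(a) It follows that $\|\nabla\varphi_z\|\le1$ wherever $\varphi_z>0$, so $\varphi_z$ is $1$-Lipschitz. Within $r_*$ of some $\theta_j^*$ we have $\varphi_z\le a+2B+r_*\le b+2B$.

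(b) Strong convexity gives both $\frac m2\|\theta_j^*-o_z\|^2\le\epsilon$ and $m\|\theta_j^*-o_z\|\le\epsilon_1$. So $\theta_j^*\in A_z$. The distance bound follows from (a), since $\varphi_z\le a$ on $A_z$ and $\varphi_z(\theta_l^*)>b$.

(c) For $l\ne j$, the gap $g_l=F_z(\theta_l)-F_z(\theta_j)$ satisfies

$$g_l\ge\tfrac M2\bigl[(b-h)^2-(a+h)^2\bigr]=(1-h/r_*)\Gamma\ge g.$$

Now use $p_l\le e^{-\beta g_l}$ and $\ell_\beta-\ell_\infty=\sum_{l\ne j}p_lg_l$. The function $xe^{-\beta x}$ is decreasing for $x\ge1/\beta$. ∎

**Lemma 2.** Under Assumptions 1 and 2, draw $n$ samples with $n\pi_{\min}\ge8\log(2k/\nu)$. With probability at least $1-\nu$, each $S_j^*$ contains at least $n\pi_{\min}/2$ samples, and the average of $\nabla F_z(\theta_j^*)$ over them has norm at most

$$\xi=\frac{Gk^2}{\pi_{\min}}e^{-\beta\Gamma/2}+4\epsilon_1\sqrt{\frac{\log(2k/\nu)}{n\pi_{\min}}}.$$

*Proof.* First let $\beta<\infty$. Near $\boldsymbol\theta^*$ the gradient of $\ell_\beta$ is bounded uniformly in $z$, so we may differentiate under the expectation. Optimality gives

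$$\mathbb E[\chi_j\nabla F_z(\theta_j^*)]=0,\qquad\chi_j=p_j\bigl(1-\beta(F_z(\theta_j^*)-\ell_\beta)\bigr).$$

Note that $\sum_j\chi_j=1$. For $z\in S_l^*$ and $j\ne l$, put $x_j=\beta(F_z(\theta_j^*)-F_z(\theta_l^*))\ge\beta\Gamma$. Then $p_j\le e^{-x_j}$, and

$$0\le\beta(\ell_\beta-F_z(\theta_l^*))=\sum_{j\ne l}p_jx_j\le k-1.$$

Since $k\ge2$, we get $|\chi_j|\le(k+x_j)e^{-x_j}\le ke^{-x_j/2}$ for $j\ne l$. Hence $|\chi_j-\mathbf 1\{z\in S_j^*\}|\le k^2e^{-\beta\Gamma/2}$ for every $j$. Therefore

$$\bigl\|\mathbb E[\nabla F_z(\theta_j^*)\mid z\in S_j^*]\bigr\|\le Gk^2e^{-\beta\Gamma/2}/\pi_{\min}.$$

For $\beta=\infty$, the assignments are constant near $\boldsymbol\theta^*$ by Lemma 1(a), so this conditional mean is zero.

By Chernoff's bound, the count $n_j$ falls below $n\pi_{\min}/2$ with probability at most $\nu/(2k)$. Given the labels, the gradients in cluster $j$ are i.i.d. with norm at most $\epsilon_1$. The distance of their average from its mean has expectation at most $\epsilon_1/\sqrt{n_j}$.

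By McDiarmid's inequality, this distance exceeds its expectation by more than $\epsilon_1\sqrt{2\log(2k/\nu)/n_j}$ with probability at most $\nu/(2k)$. A union bound finishes the proof. ∎

**Lemma 3.** Given an encoding, let $w=\sum_zw_z$, let $\mathcal D$ give $z$ probability $w_z/w$, and let $V=(\sum_z\rho_z-k\lambda)/w$. There is a constant $\alpha_0>0$ such that, for large $q$, the following hold.

(a) If every matching has size at most $(1-\eta_0)q$, then $\mathcal L_\infty\ge V+3\alpha_0$ everywhere.

(b) Suppose a perfect matching exists and $\beta\Gamma\ge3\log k$. Then $\mathcal L_\beta$ attains its minimum, which is at most $V+\alpha_0$. Every minimizer lies within $O(q^{-1/2})$ of $k$ sites whose sets partition $Z$. It satisfies Assumption 2 with $\pi_{\min}=1/w=\Omega(1/k)$, and after relabeling $\boldsymbol\theta^{(0)}$ is a $(1+\delta)r_*$-start for it.

*Proof.* Let $S$ be a set that is not of the form $N(s)$, and suppose $u$ of its members are not cheap at $\theta$. Each of those contributes at least $c$ to $\Phi(S,\theta)$. By (P2) and (P3), the cheap part has $\Phi\ge0$, and it has $\Phi\ge c$ if $u=0$. Since $|S|\le7+u$,

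$$\Phi(S,\theta)\ge c\max\{1,u\}\ge c\max\{1,|S|/8\}.\tag{6}$$

For any list $\boldsymbol\theta$, assign each loss to a best parameter. This gives sets $S_1,\dots,S_k$, some possibly empty, with

$$w\bigl(\mathcal L_\infty(\boldsymbol\theta)-V\bigr)=\sum_{j=1}^k\Phi(S_j,\theta_j).\tag{7}$$

Every term is nonnegative by (P2) and (6).

(a) By (P4), the sets $S_j$ of the form $N(s)$ miss at least $\eta_0q$ losses. By (6), the sum in (7) is at least $c\eta_0q/8$. Since $w\le Cq$, the claim follows.

(b) Let $\boldsymbol\theta^\circ$ be the sites given by the perfect matching. By (P1), (P2) and (7), $\mathcal L_\infty(\boldsymbol\theta^\circ)=V$. Lemma 1(c) with $h=0$ and $g=\Gamma$ gives

$$\mathcal L_\beta(\boldsymbol\theta^\circ)\le V+\Gamma/k^2\le V+\alpha_0.$$

Take any $\boldsymbol\theta$ with $\mathcal L_\beta(\boldsymbol\theta)\le\mathcal L_\beta(\boldsymbol\theta^\circ)$. Since $\mathcal L_\infty\le\mathcal L_\beta$, the sum in (7) is at most $w\Gamma/k^2=O(1/q)$. For large $q$, (6) forces $S_j=N(s_j)$ for some site $s_j$, for every $j$. Then (P2) and strong convexity give $\|\theta_j-s_j\|=O(q^{-1/2})$.

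This sublevel set of $\mathcal L_\beta$ is therefore nonempty and compact, so the minimum is attained in it. For every minimizer, (P1) and the Lipschitz property of $\varphi_z$ give Assumption 2 with $S_j^*=N(s_j)$. Finally, (P5) gives the claim about $\boldsymbol\theta^{(0)}$. ∎
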